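# INSTANCE-OPTIMAL DEFERRAL IN RISK-CONTROLLED DETECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor of machine-generated references accepts, flags, or defers each one, and must certify both error rates from $n$ labels with confidence $1-\delta$. Existing analyses bound the deferral of one calibration method or give worst-case rates. We characterize, for every distribution, the least deferral that any certified procedure can achieve. In place of thresholds, the optimal rules randomize along linear ramps in the posterior. We certify all such ramps at once, with no penalty for the search, and prove a deferral bound and a converse that match with leading constant one when $\log(1/\delta)\gg\log\log n$. The bounds need no margin or density condition, and an estimated posterior costs only its excess log loss. Already with one binary detector, threshold calibration can need an arbitrarily large multiple of the optimal number of labels.

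## 1 Introduction

Language models invent references, and the detectors built to catch them make mistakes of both kinds. An auditor can keep false accusations and missed fabrications below chosen tolerances by passing doubtful references to a human. Its efficiency is measured by how few it passes on.

Anonymous (2027) aggregates detectors into a score and calibrates two thresholds by order statistics. The main result of that paper, its Theorem 3 with Corollary 4, bounds the deferral rate by

$$U(h)\le U^\star+\mathrm{Reg}+\omega. \tag{1}$$

Here $U^\star$ is the deferral of the population oracle, $\mathrm{Reg}$ is the regret of the score, and $\omega$ is the cost of the error budget that the order statistics leave unused. The bound concerns one algorithm and comes with no converse. Its regret is controlled only when the posterior has a bounded density and is estimated in the supremum norm. Two questions remain.

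**Q1.** How much of $\omega$ must every certified procedure pay on a given distribution?

**Q2.** Can one algorithm pay only that much, starting from an estimated posterior?

We answer both with a quantity $\Omega$, the price of certification.

- **Validity from stochastic ordering** (Section 3). Randomized rules are certified by betting. The rule and the stake can both be optimized on the calibration data without a multiplicity correction.
- **Efficiency from posterior ramps** (Section 4). Theorem 3 replaces $\mathrm{Reg}+\omega$ by $\Omega$, evaluated at $\log(4/\delta)/n$ plus the excess log loss of the score. Theorem 4 shows that every certified procedure pays $\Omega$ at $\log(4/\delta)/n$. Both are finite-sample bounds, uniform over distributions, prevalences, and tolerances up to $1/2$.
- **Separation** (Section 5). On a simple population with tolerances $\alpha$, threshold calibration asymptotically needs at least $(1-\alpha)/(3\alpha)$ times as many labels as ramps do.

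## 2 Problem setup

Let $(X,Y)\sim P$, where $X$ collects the detector outputs and $Y=1$ marks a hallucinated reference. Write $P_y$ for the law of $X$ given $Y=y$, $\pi_y=P(Y=y)>0$, and $B_y=\mathbf 1\{Y=y\}$. The posterior is $\eta$, and we set $p_1=\eta$ and $p_0=1-\eta$. The tolerances for false positives and false negatives are $\alpha_0,\alpha_1\in(0,1/2]$.

A rule is a pair $f=(f_0,f_1)$ of $[0,1]$-valued functions, the probabilities of flagging and of accepting. Thus $f_y$ is the probability of the verdict that is wrong for class $y$. The rule is *valid* if $P_yf_y\le\alpha_y$ for both $y$, and its deferral rate is

$$U(f)=\mathbb E\,d(f),\qquad d(f)=(1-f_0-f_1)_+ .$$

Where $f_0+f_1>1$, both are scaled down at deployment, which only lowers the errors. We call the constant $f_y\equiv\alpha_y$ the *coin*.

Let $V_y=\max\{\mathbb Ef_y:P_yf_y\le\alpha_y\}$. The maximizer thresholds $p_y$ at an $\alpha_y$-quantile $\tau_y$ of $p_y(X)$ under $P_y$. Define

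$$u^\star=1-V_0-V_1,\qquad \mathcal E(f)=U(f)-u^\star .$$

The oracle deferral is $U^\star=(u^\star)_+$ (Anonymous, 2027, Proposition 2). So $\mathcal E$ is the excess over the oracle whenever the oracle has to defer.

A *procedure* maps $n$ i.i.d. labeled references, and possibly independent randomness, to a rule $h$. It is *certified* if, whichever law generates these references, $h$ is valid for that law with probability at least $1-\delta$. Subject to this requirement, it may be designed with full knowledge of $P$. Throughout,

$$L=\log(4/\delta),\qquad \varepsilon=L/n .$$

We condition on a score $\hat\eta$ with values in $(0,1)$, fitted on independent data, and set $\hat p_1=\hat\eta$ and $\hat p_0=1-\hat\eta$. With $D(p\|q)=p\log(p/q)-p+q\ge0$, let

$$\Delta_y=\mathbb E\,D(p_y\|\hat p_y).$$

The sum $\Delta_0+\Delta_1$ is exactly the excess log loss of $\hat\eta$.

## 3 Validity: certifying all ramps at once

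A *bet* on $f_y$ with *stake* $\lambda>0$ is the function

$$e=1+\lambda(\alpha_y-f_y),\qquad\text{required to satisfy } e\ge0. \tag{2}$$

If $f_y$ violates its tolerance, then $P_ye<1$. A large product of $e$ over the class-$y$ references is therefore evidence of validity. Given $M\ge2$, a bet is *capped* if it takes values in

$$I_\lambda=[1-\lambda(1-\alpha_y),\,1+\lambda\alpha_y]\cap[1/M,\,M].$$

Conversely, any function with values in $I_\lambda$ defines some $f_y$ through (2). Write $\mathrm{clip}(\cdot,I)$ for projection onto $I$.

Attach independent noise $\xi\sim\mathrm{Unif}(0,1)$ to each reference, and order $S_1=(\hat p_1,\xi)$ and $S_0=(\hat p_0,1-\xi)$ lexicographically. Rates are averaged over $\xi$. A *shape* $\psi_y$ is a nonnegative nondecreasing function of $\hat p_y$, and the default is $\psi_y=\hat p_y$.

**Algorithm 1** Calibration by betting

**Require:** score $\hat\eta$, shapes $\psi_0,\psi_1$, cap $M$, calibration data.

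1. For each class $y$, form the *ramps* $\mathrm{clip}(c\psi_y,I_\lambda)$ and the *steps* $\mathrm{clip}(M\mathbf 1\{S_y>s\},I_\lambda)$, for all $c,\lambda>0$ and all $s$.
2. Keep the coin, and keep every $f_y$ defined by a ramp or step $e$ with $\sum_{i:Y_i=y}\log e(X_i,\xi_i)\ge L$.
3. **Return** a pair of kept functions that minimizes the empirical deferral rate to within $1/n$.

**Theorem 1** (Validity without a search penalty). *For any score, shapes, and cap fixed independently of the calibration data, with probability at least $1-\delta$ every function kept in line 2 satisfies $P_yf_y\le\alpha_y$. This also holds conditionally on the labels.*

The factor 4 in $L$ pays for two classes and two families, and the search within a family is free. The reason is that the laws tilted by these bets are stochastically ordered, so their error probabilities telescope. The proof is in Section A.1.

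## 4 Efficiency: what must certification cost?

The *growth* of a bet for class $y$ is $G(e)=\mathbb E[B_y\log e]$, the evidence it gains per labeled reference. Call $f_y$ *$t$-certifiable* if it is the coin or carries a bet, capped or not, with growth at least $t$. The *price of certification* is

$$\Omega(t_0,t_1)=\inf\{\mathcal E(f): f_y\text{ is }t_y\text{-certifiable for }y=0,1\}. \tag{3}$$

The infimum runs over all measurable rules on $X$. The price is nonnegative and nondecreasing in $t_0,t_1>0$. We abbreviate $\Omega(t,t)$ to $\Omega(t)$, and $(\varepsilon+\Delta_0,\varepsilon+\Delta_1)$ to $\varepsilon+\Delta$.

Four parameters suffice to approach this infimum. For each class, choose either the coin or a stake $\lambda_y>0$ and a weight $a_y>0$. The *plug-in pair* selects its bets at each $x$ by maximizing

$$\sum_y a_y\hat p_y(x)\log e_y-d(f)\qquad\text{over } e_y\in I_{\lambda_y}, \tag{4}$$

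where the sum runs over the classes that bet.

**Proposition 2** (Posterior ramps and log loss).

*(a) The maximizer $\hat e$ of (4) is unique, and $\hat e_y$ is nondecreasing in $\hat p_y$. Wherever the pair defers with positive probability, $\hat e_y=\mathrm{clip}(a_y\lambda_y\hat p_y,I_{\lambda_y})$.*

*(b) Suppose each component of $f$ is the coin or carries a capped bet with growth above $t_y+\Delta_y$. For every $\zeta>0$, some plug-in pair $\hat f$ has $t_y$-certifiable components and $U(\hat f)\le U(f)+\zeta$.*

By part (a), the verdict probabilities are clipped linear functions of the estimated posterior, and they bend only where the two ramps meet. By part (b), one unit of excess log loss costs at most one unit of growth. Section A.2 proves both parts.

The bend can be learned on a separate tuning set of $N$ labeled references. Among plug-in pairs whose empirical growth exceeds $\varepsilon$ by a small margin, choose one with the least empirical deferral and use its bets as shapes. Section A.4 specifies the margin. We call the result the *tuned shapes*.

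**Theorem 3** (Deferral bound). *For every $\gamma\in(0,1)$ there are a cap $M$, a tuning margin, and a constant $C$, depending only on $\gamma$, with the following property. For every $P,\alpha_0,\alpha_1,n,\hat\eta$ and all $\delta,\beta\in(0,1)$ with $L\ge C\log(2/\beta)$, the output $h$ of Algorithm 1 satisfies each statement below with probability at least $1-\beta$.*

*(a) (tuned shapes) If $N\ge C\varepsilon^{-1}\{\log(2/\beta)+\log\log(3n)\}$, then*

$$\mathcal E(h)\le(1+\gamma)\,\Omega\big((1+\gamma)(\varepsilon+\Delta)\big)+\gamma\varepsilon. \tag{5}$$

*(b) (default shapes, no tuning set) If $\tau_0+\tau_1<1$, then (5) holds with its right side divided by $1-\tau_0-\tau_1$, the width of the oracle's deferral band.*

*(c) (any shapes) Suppose $\bar\alpha_y\in(0,\alpha_y)$ satisfy $\pi_y\,\mathrm{kl}(\bar\alpha_y\|\alpha_y)\ge(1+\gamma)\varepsilon$, where $\mathrm{kl}$ is the binary relative entropy. Let $U_{\rm thr}$ be the least deferral of randomized threshold rules on $\hat\eta$ at tolerances $(\bar\alpha_0,\bar\alpha_1)$. Then*

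$$U(h)\le U_{\rm thr}+\min\Big\{\gamma(U_{\rm thr}-u^\star+\varepsilon),\ C\sqrt{\log(2/\beta)/n}\Big\}.$$

Part (a) is the main bound. Part (c) retains the earlier guarantee for scores that rank well but have poor log loss. Indeed, $U_{\rm thr}$ is the right side of (1) at realized error rates $\bar\alpha_y$, and $\mathrm{kl}$ is the exponent of the binomial tail that fixes the order statistics. The proof is in Sections A.3 to A.5.

**Theorem 4** (Converse for every distribution). *For every $\gamma\in(0,1)$ there is a constant $C$, depending only on $\gamma$, such that the following hold for every $P,\alpha_0,\alpha_1,n$ and every certified procedure $h$.*

*(a) If $L\ge C\log(2/\beta)$, then with probability at least $1-\beta$,*

$$\mathcal E(h)\ge(1-\gamma)\,\Omega\big((1-\gamma)\varepsilon\big).$$

*(b) If $\delta\le0.1$, then $\mathcal E(h)\ge(1-\gamma)\,\Omega(\varepsilon/C)$ with probability at least $0.3$.*

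**Corollary 5** (Instance optimality). *Fix $\gamma\in(0,1)$. Let $n\to\infty$ with $L/\log\log n\to\infty$ and $\Delta_0+\Delta_1=o(\varepsilon)$. Let $h'$ be any certified procedure that uses $n$ labels. With a suitable cap and margin, and at most $(1+\gamma)n$ labels for tuning and calibration together, Algorithm 1 achieves*

$$\mathcal E(h)\le(1+\gamma)\,\mathcal E(h')+\gamma\varepsilon$$

*with probability tending to one. The distribution and the tolerances may vary arbitrarily with $n$.*

Section A.6 proves both results. The choice $\delta=1/n$ meets the condition on $L$.

Any guarantee on log loss can be substituted into (5). For example, given $k$ candidate scores and $n_{\rm tr}$ training labels, the progressive mixture has expected log loss within $\log k/(n_{\rm tr}+1)$ of the best candidate (Catoni, 2004). If the candidates include $\eta$ and $\log k=o(L)$, then $o(n)$ training labels give $\Delta_0+\Delta_1=o(\varepsilon)$ in probability.

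## 5 A population on which thresholds lose

Let $\pi_0=\pi_1=1/2$ and $X=(X_1,X_2)$. The verdict $X_1\in\{0,1\}$ is wrong with probability $1/4$ in each class, and $X_2$ is independent uniform noise. Take $\alpha_0=\alpha_1=\alpha<1/4$, so that $U^\star=1-4\alpha$.

**Proposition 6** (Separation). *Fix $\alpha$, and let $\delta\to0$ and $\varepsilon\to0$. Then*

$$\Omega(\varepsilon)\le(8\sqrt3+o(1))\,\alpha\sqrt\varepsilon .$$

*Every certified procedure that places two thresholds on a fixed, continuously distributed score has*

$$\mathcal E(h)\ge(8-o_P(1))\sqrt{\alpha(1-\alpha)\,\varepsilon}.$$

The second statement covers the algorithm behind (1), with $X_2$ as its tie-breaking noise. To reach the same deferral, thresholds thus need at least $(1-\alpha)/(3\alpha)$ times as many labels. The factor is 3 at $\alpha=0.1$ and 33 at $\alpha=0.01$, and it is unbounded as $\alpha\to0$. A threshold estimates its error from an $\alpha$-fraction of the class, whereas the randomized rule uses every reference on which the detector errs. The proof is in Section A.7.

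## 6 Related work

**Classification with two error constraints.** The oracle is due to Lei (2014) and Sadinle et al. (2019), whose plug-in rates assume regularity near the thresholds. Tong et al. (2018) and Li et al. (2022) calibrate by order statistics, and Anonymous (2027) analyzes the resulting deferral. Kalan et al. (2026) obtain the minimax rate $\sqrt{d/n}$, up to logarithms, for classes of VC dimension $d$, and they randomize to enforce the tolerances exactly. Their constants depend on the tolerances and prevalences, and their lower bound exhibits a hard distribution, while Theorem 4 holds at every distribution. For errors conditional on not deferring, Rava & Gang (2026) search threshold pairs without a multiplicity penalty and bound the calibration cost by $O(\sqrt{\log n/n})$ under local smoothness.

**Betting.** Bets of the form (2), and their duality with relative entropy, are standard (Honda & Takemura, 2010; Waudby-Smith & Ramdas, 2024). Bates et al. (2021) use them for risk control. Our telescoping argument is a form of the demimartingale maximal inequality of Newman & Wright (1982). Ming et al. (2026) use related inequalities to optimize the stake on given e-values after seeing the data. In Theorem 1 the payoff changes together with the stake.

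**Robust decisions.** Van Parys et al. (2021) show that relative-entropy neighborhoods give the least conservative data-driven bounds in the large-deviation limit, and Lam (2019) treats expectation constraints in the Gaussian limit. The benchmark (3) follows that principle. Clipped likelihood ratios (Huber, 1965) and randomized tests (Levy, 2009) are familiar from robust testing. What we add is the uniform finite-sample characterization over all measurable three-way rules, its attainment from an estimated posterior, and the exchange between log loss and growth.

## 7 Discussion and limitations

The unused budget of an order statistic is partly avoidable, and $\Omega$ is the part that is not. Several limits remain.

First, the leading constant is sharp as $\delta\to0$, and our values of $M$ and $C$ are large. At $\delta=0.1$ with a smooth score, exact binomial ranks may still defer less. We report no experiments and no running-time bound.

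Second, we do not know whether the $\log\log n$ term in the tuning size is necessary.

Third, when $u^\star<0$, the quantity $\mathcal E$ includes the oracle's slack $|u^\star|$. The relative bounds are then less informative, and Theorem 3(c) can be the better one.

Finally, the converse concerns certificates drawn from the $n$ labeled references. Additional unlabeled data would define a different problem.

## References

Anonymous. Risk-controlled detection of hallucinated references with aggregated detectors. Submitted to ICLR, 2027.

S. Bates, A. Angelopoulos, L. Lei, J. Malik, and M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 2002.

O. Catoni. *Statistical Learning Theory and Stochastic Optimization*. Springer, 2004.

V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximation of suprema of empirical processes. *Ann. Statist.*, 2014.

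P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.

J. Honda and A. Takemura. An asymptotically optimal bandit algorithm for bounded support models. *COLT*, 2010.

P. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.*, 1965.

M. Kalan, Y. Deng, and S. Hamidi. Classification with abstention under class-conditional error constraints. arXiv:2609.22632, 2026.

H. Lam. Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Oper. Res.*, 2019.

J. Lei. Classification with confidence. *Biometrika*, 2014.

B. Levy. Robust hypothesis testing with a relative entropy tolerance. *IEEE Trans. Inf. Theory*, 2009.

S. Li, X. Ji, E. Dobriban, O. Sokolsky, and I. Lee. PAC-Wrap: Semi-supervised PAC anomaly detection. *KDD*, 2022.

J. Ming, A. Ramdas, Y. Shen, R. Wang, and I. Waudby-Smith. Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

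C. Newman and A. Wright. Associated random variables and martingale inequalities. *Z. Wahrsch. Verw. Gebiete*, 1982.

B. Rava and B. Gang. Neyman–Pearson classification with indecisions: Simultaneous control of selective type I and type II errors. arXiv:2610.04233, 2026.

M. Sadinle, J. Lei, and L. Wasserman. Least ambiguous set-valued classifiers with bounded error levels. *JASA*, 2019.

X. Tong, Y. Feng, and J. Li. Neyman–Pearson classification algorithms and NP receiver operating characteristics. *Sci. Adv.*, 2018.

D. Topkis. Minimizing a submodular function on a lattice. *Oper. Res.*, 1978.

B. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Manage. Sci.*, 2021.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

## A Proofs

We drop the index $y$ when a single class is in view. For any function $g$ of $(X,\xi)$ we have $\mathbb E[Bg]=\mathbb E[pg]$. For a bet $e$, put

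$$m(e)=\mathbb E[B(e-1)],\qquad v(e)=\mathbb E[B(e-1)^2],\qquad J_\kappa(e)=G(e)-\kappa v(e).$$

Each parametric family below has a countable subfamily that approximates every member both in $L_1(P)$ and, almost surely, at the sample points. It suffices to take rational parameters and to add the atoms of $\hat p_y$ as threshold values. Bounds for finite subfamilies that do not depend on their size therefore extend to the whole family.

Let $f^\circ$ equal 1 on $\{p<\tau\}$ and 0 on $\{p>\tau\}$, with $P_yf^\circ=\alpha$. Here $0<\tau\le1$. For any $f$, the shortfall $x(f)=V-\mathbb Ef$ satisfies

$$x(f)=\tau^{-1}\mathbb E[B(\alpha-f)]+\mathbb E[(1-p/\tau)(f^\circ-f)], \tag{6}$$

and the last integrand is nonnegative. Let $H=\{p<\tau/2\}$, so that $P_y(H)\le\alpha$. If $P_yf\le\alpha$, and $e$ is a bet on $f$ with stake $\lambda$, then (6) gives

$$x(f)\ge\frac{m(e)}{\tau\lambda},\qquad x(f)\ge\tfrac12\mathbb E[(1-f)\mathbf 1_H]. \tag{7}$$

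For a pair,

$$\mathcal E(f)=x(f_0)+x(f_1)+\mathbb E(f_0+f_1-1)_+. \tag{8}$$

### A.1 Proof of Theorem 1

Both families consist of functions $\mathrm{clip}(\varphi,I_\lambda)$. The functions $\varphi$ can be truncated to $[0,M]$, are nondecreasing in $S$, and are totally ordered pointwise. The intervals contain 1 and increase with $\lambda$.

*Step 1: single crossing.* Let $e=\mathrm{clip}(\varphi,I)$ and $e'=\mathrm{clip}(\varphi',I')$ with $I\subseteq I'$. Define

$$T_0=\{\varphi'\ge\min I\}\ \text{ if }\varphi'\ge\varphi,\qquad T_0=\{\varphi'\ge\max I\}\ \text{ otherwise.}$$

In both cases $T_0$ is an upper set, $e'\ge e$ on $T_0$, and $e'\le e$ off $T_0$. Any upper set $T$ either lies in $T_0$ or contains it. Hence

$$P_y[(e-e')\mathbf 1_T]\le(P_ye-P_ye')_+,\qquad P_y[(e'-e)\mathbf 1_{T^c}]\le(P_ye'-P_ye)_+. \tag{9}$$

*Step 2: normalization.* Take members $e_1,\dots,e_k$ of one family with $P_ye_j<1$, ordered by stake. Interpolate linearly between their functions $\varphi$ in pointwise order, and continue to the constant $M$. This gives a continuous, totally ordered path, to which Step 1 still applies. Move each $\varphi$ up the path until $P_ye_j=1$, which is possible because $\max I_\lambda\ge1$. The products in line 2 of Algorithm 1 only increase.

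*Step 3: telescoping.* Condition on the labels. Let $R_j$ be the law of the class-$y$ sample when each observation has density $e_j$ with respect to $P_y$. By (9), applied one coordinate at a time, $R_j(A)\ge R_{j-1}(A)$ for every coordinatewise increasing event $A$.

Let $A_j$ be the event that one of $e_1,\dots,e_j$ has product at least $\exp L$. This event is increasing. On $A_j\setminus A_{j-1}$ the product of $e_j$ is at least $\exp L$, so

$$\exp(L)\,\mathbb P(A_j\setminus A_{j-1})\le R_j(A_j)-R_j(A_{j-1})\le R_j(A_j)-R_{j-1}(A_{j-1}),$$

where $A_0=\emptyset$. Summing gives $\mathbb P(A_k)\le\delta/4$. A union bound over the two classes and two families completes the proof. □

### A.2 Proof of Proposition 2

*Part (a).* The objective (4) is strictly concave on a compact box. Its maximizer is therefore unique and continuous in the parameters. The objective is supermodular in $(-e_0,e_1)$ and has increasing differences with $\hat\eta$, so $(-\hat e_0,\hat e_1)$ is nondecreasing in $\hat\eta$ (Topkis, 1978). Where $d>0$, the derivative in $e_y$ is $a_y\hat p_y/e_y-1/\lambda_y$, which gives the formula. Since $d$ is $1/\lambda_y$-Lipschitz in $e_y$, we also have everywhere

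$$\hat e_y\ge\mathrm{clip}(a_y\lambda_y\hat p_y,I_{\lambda_y}). \tag{10}$$

*Part (b).* We prove a stronger statement for later use. Let $0\le\kappa\le1/(16M^3)$, and suppose the capped bets of $f$ satisfy

$$J_{2\kappa}(e_y)>t_y+(1+16\kappa M^3)\Delta_y. \tag{11}$$

We construct a plug-in pair with $J_\kappa(\hat e_y)\ge t_y$ and $U(\hat f)\le U(f)+\zeta$. Part (b) is the case $\kappa=0$. Keep the coins and stakes of $f$.

*Step 1: choice of weights.* The function $\log e-\kappa(e-1)^2$ is increasing on $[1/M,M]$. By (10), as $a_y\to\infty$ the value $J_\kappa(\hat e_y)$ tends to $J_\kappa(\max I_{\lambda_y})\ge J_\kappa(e_y)>t_y$, uniformly in the other weight. Fix $\bar a$ such that $a_y=\bar a$ forces $J_\kappa(\hat e_y)>t_y$.

For $0<\underline a<\bar a$, Brouwer's theorem gives a fixed point of

$$a\mapsto\big(\mathrm{clip}(a_y+t_y-J_\kappa(\hat e_y),[\underline a,\bar a])\big)_y .$$

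At this point $J_\kappa(\hat e_y)\ge t_y$, with equality unless $a_y=\underline a$.

*Step 2: comparison.* First-order optimality in (4) and convexity of $d$ give

$$d(\hat f)-d(f)\le\sum_ya_y\hat p_y(1-e_y/\hat e_y).$$

For $z>0$ we have the identity $\hat p(1-z)=D(p\|\hat p)-D(p\|\hat pz)-p\log z$. With $R_y=\mathbb ED(p_y\|\hat p_ye_y/\hat e_y)\ge0$, it follows that

$$U(\hat f)-U(f)\le\sum_ya_y\big[\Delta_y-R_y+G(\hat e_y)-G(e_y)\big]. \tag{12}$$

*Step 3: the variance term.* Write $D(p\|q)=p\chi(\log(p/q))$ with $\chi(u)=\exp(-u)-1+u$. Let $w=\log(e/\hat e)$, so $|w|\le2\log M$. The arguments of $\chi$ in $D(p\|\hat p)$ and $D(p\|\hat pe/\hat e)$ differ by $w$, and $\chi(u)\ge\chi(|u|)$. The sum of the two divergences is therefore at least

$$p\chi(|w|/2)\ge \frac{pw^2}{8M}\ge\frac{p(e-\hat e)^2}{8M^3}.$$

Hence $v(\hat e)\le2v(e)+16M^3(\Delta+R)$. If $J_\kappa(\hat e_y)=t_y$, this and (11) make the bracket in (12) nonpositive. Otherwise $a_y=\underline a$, and the bracket is at most $\Delta_y+2\log M$. A sufficiently small $\underline a$ finishes the proof. □

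The proof also applies with the linear loss $1-f_0-f_1$ in place of $d$. In that case (10) is an equality, so the plug-in bets are ramps with the default shapes.

### A.3 Capping a bet

It suffices to prove Theorems 3 and 4 with $\gamma$ replaced by an absolute multiple of $\gamma$. Through Section A.6 we therefore take $\gamma\le1/100$ and set

$$K=40/\gamma,\qquad M=K^4,\qquad \kappa=\frac{\gamma}{48M^3},\qquad \rho_0=\frac{\gamma}{4M^5}.$$

For $0<\rho\le1/2$, let $\ell_\rho(e)=(e^\rho-1)/\rho$. Then $\log e\le\ell_\rho(e)\le2(\sqrt e-1)\le e-1$.

**Lemma 7.** *Let $e$ be a bet on $f$ with stake $\lambda$ and $\mathbb E[B\ell_\rho(e)]\ge t>0$. There is $f'$ with $\mathbb E(f-f')_+\le\gamma x(f)$ that is either the coin or carries a capped bet $e'$ with*

$$\mathbb E[B\ell_\rho(e')]\ge(1-\gamma)t,\qquad v(e')\le4M^2t.$$

*If $1+\lambda\alpha\le M$, the second alternative holds with $f'=f$ and stake at most $(1-\gamma)\lambda$. If $\rho=\rho_0$, the bet $e'$ satisfies $J_{6\kappa}(e')\ge(1-3\gamma)t$.*

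*Proof.* Write $m=m(e)\ge t$ and $x=x(f)$. Since $m>0$, the bounds (7) apply. We have $e-1-\ell_\rho(e)\ge(\sqrt e-1)^2$, which is at least $e/4$ when $e\ge4$. Thus

$$\mathbb E[pe\mathbf 1\{e>K\}]\le4m. \tag{13}$$

*Step 1: the upper cap.* If $1+\lambda\alpha\le M$, put $\tilde e=e$ and $f'=f$. Otherwise $\lambda\ge M$, and there are two cases.

Suppose $m>\pi K/16$, and let $f'$ be the coin. Since $f\le\alpha+1/\lambda\le3/4$, (7) gives $P(H)\le8x$. Also $P(H^c)\le2\pi/\tau\le32m/(K\tau)$. Therefore

$$\mathbb E(f-\alpha)_+\le\frac{P(H^c)+P(H)}{\lambda}\le\frac{32x}K+\frac{8x}K=\gamma x,$$

and the lemma holds.

Suppose $m\le\pi K/16$. By (13), the set $A=\{e\le K\}\setminus H$ has $\mathbb E[p\mathbf 1_A]\ge\pi/4$. Put

$$\tilde e=\min(e,M)+b\mathbf 1_A,\qquad b=\frac{8m}{K\,\mathbb E[p\mathbf 1_A]}\le2 .$$

Above $M$ we have $\ell_\rho'\le K^{-2}$, so truncation lowers $\mathbb E[B\ell_\rho]$ by at most $4m/K^2$. On $(0,K+2]$ we have $\ell_\rho'\ge1/(2K)$, so the increment restores at least $4m/K^2$. Since $0\le\tilde e\le M<1+\lambda\alpha$ and $\lambda\ge2$, the function $f'=\alpha+(1-\tilde e)/\lambda$ takes values in $[0,1]$. Because $p\ge\tau/2$ on $A$,

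$$\mathbb E(f-f')_+\le\frac{bP(A)}\lambda\le\frac{16m}{K\tau\lambda}\le\gamma x .$$

*Step 2: reducing the stake.* Let $z=\tilde e-1$ and $g(\theta)=\mathbb E[B\ell_\rho(1+\theta z)]$. This function is continuous on $[0,1]$, with $g(0)=0$, $g(1)\ge t$, and $g''\le-v(\tilde e)/(2M^2)$.

Let $\theta_0$ be the first point at which $g=t$. The left derivative there is nonnegative, so integrating twice gives $t\ge\theta_0^2v(\tilde e)/(4M^2)$. Take $e'=1+(1-\gamma)\theta_0z$. This is a bet on $f'$ with values in $[\gamma,M]$, and it has the claimed variance bound. Concavity gives $\mathbb E[B\ell_\rho(e')]\ge(1-\gamma)t$.

Finally, on $[1/M,M]$ Taylor's theorem gives $\ell_\rho(e)-\log e\le\rho M(\log e)^2\le\rho M^3(e-1)^2$. For $\rho=\rho_0$ this yields $J_{6\kappa}(e')\ge(1-\gamma)t-(\rho_0M^3+6\kappa)4M^2t\ge(1-3\gamma)t$. □

By (8), applying the lemma to both components of a valid pair multiplies $\mathcal E$ by at most $1+\gamma$.

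### A.4 Selecting a pair from data

For $j\in\{0,1,2,3\}$, call a capped bet *$j$-safe* if $J_{j\kappa}(e)\ge(1+\gamma)^j\varepsilon$. Call it *empirically $j$-safe* if the same holds with the sample mean $\hat{\mathbb E}$ in place of $\mathbb E$. A pair has either property if all its bets do, and coins impose no condition.

Line 2 of Algorithm 1 tests empirical 0-safety. The tuning step minimizes empirical deferral, to within $1/N$, over empirically 2-safe plug-in pairs. It sets $\psi_y=\hat e_y$, keeping the default shape for a coin.

**Lemma 8.** *Consider either the candidate pairs of Algorithm 1 with sample size $k=n$, or the plug-in pairs with $k=N$. Under the conditions of Theorem 3 on $L$ and $N$, with probability at least $1-\beta/2$:*

*(i) for $j\ge1$, every $j$-safe bet is empirically $(j-1)$-safe, and every empirically $j$-safe bet is $(j-1)$-safe;*

*(ii) if $f,f'$ are empirically 0-safe and $\hat{\mathbb E}d(f)\le\hat{\mathbb E}d(f')+1/k$, then $\mathcal E(f)\le(1+\gamma)\mathcal E(f')+\gamma\varepsilon$.*

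*Proof.* Constants $c$ depend only on $M$, and $\zeta>0$ will be small depending only on $\gamma$.

*Step 1: a deviation bound.* We use the following consequence of Chernozhukov et al. (2014, Corollary 5.1) and Bousquet (2002). Suppose a VC-subgraph class satisfies $|g|\le F\le b$, $\mathbb Eg^2\le\sigma^2$, and $\mathbb EF^2\le\Gamma\sigma^2$ with $\Gamma\ge1$. Then with probability at least $1-\exp(-u)$,

$$\sup_g|(\hat{\mathbb E}-\mathbb E)g|\le C'\big(\sigma\sqrt{u'/k}+bu'/k\big),\qquad u'=1+u+\log\Gamma, \tag{14}$$

where $C'$ depends only on the VC index.

Suppose now that the members carry weights $r(g)\ge\varepsilon$. Assume that those of weight at most $r$ have $\mathbb Eg^2\le cr$ and an envelope $F\le c$ with $\mathbb EF^2\le c\Gamma r$. Apply (14) at $r=2^i\varepsilon$ with $u=\log(2^i/\beta')$, for $i\ge1$. If $k\varepsilon$ exceeds a large enough multiple of $\log(2\Gamma/\beta')$, then with probability at least $1-\beta'$,

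$$|(\hat{\mathbb E}-\mathbb E)g|\le\zeta r(g)\qquad\text{for all }g. \tag{15}$$

We use (15) for a fixed number of classes, with $\beta'$ a fixed fraction of $\beta$. Up to a monotone transformation, each class is semialgebraic of bounded complexity in its parameters and the features $(Y,\hat\eta,\xi,\psi_0,\psi_1,\mathbf 1_{H_0},\mathbf 1_{H_1})$. For plug-in pairs this follows from the first-order conditions of (4). The VC indices are therefore bounded by an absolute constant (Goldberg & Jerrum, 1995).

*Step 2: envelopes.* Give a bet the weight $r(e)=\varepsilon+|m(e)|+v(e)$, and let $F_r=\sup\{|e-1|:r(e)\le r\}$. We claim that $\mathbb E[BF_r^2]\le c\Gamma r$, with $\Gamma=\log(3n)$ for plug-in bets and $\Gamma=1$ for ramps and steps.

Put $\bar r=r/\pi\ge1/n$ and $q(s)=P_y(S\ge s)$. The variable $q(S)$ is uniform under $P_y$. Any nondecreasing capped bet of weight at most $r$ satisfies $(e(s)-1)_+^2\le\min\{M^2,\bar r/q(s)\}$. The right side has mean at most $c\bar r\log(3n)$.

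In a finite subfamily of ramps or of steps of weight at most $r$, let $e^*$ have the largest stake. Monotonicity and (9) give, for every member,

$$(e(s)-1)_+\le P_y\big[\,|e^*-1|\ \big|\ S\ge s\big]+\min\{M,2\bar r/q(s)\}.$$

The first term has second moment at most $4\bar r$ by Hardy's inequality. The second has second moment at most $4M\bar r$. Lower sets handle $(1-e)_+$ in the same way, which proves the claim.

*Step 3: part (i).* Both $|\log e|$ and $(e-1)^2$ are at most $M|e-1|$. So (15) gives $|\hat J_{j\kappa}(e)-J_{j\kappa}(e)|\le2\zeta r(e)$ for all bets and all $j\le3$. Since $|m|\le|G|+Mv$, we also have $r\le\varepsilon+|J_{i\kappa}|+cv$ for every $i\le3$.

Lowering $j$ by one adds $\kappa v$ to $J_{j\kappa}$, which absorbs $2\zeta cv$ when $\zeta$ is small. Hence

$$\hat J_{(j-1)\kappa}\ge J_{j\kappa}-2\zeta(\varepsilon+|J_{j\kappa}|),\qquad J_{(j-1)\kappa}\ge\hat J_{j\kappa}-2\zeta(\varepsilon+|J_{(j-1)\kappa}|).$$

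Both implications in (i) follow.

*Step 4: accepted bets have controlled weight.* For $e\le M$ we have $\log e\le(e-1)-(e-1)^2/(2M)$. An empirically 0-safe bet therefore satisfies

$$\varepsilon\le m-\frac v{2M}+2\zeta(\varepsilon+|m|+v).$$

For $\zeta\le1/(8M)$ this forces $m>0$ and $r(e)\le(8M+1)m$. Its rule $f_y$ thus meets the tolerance, and (7) gives

$$r(e)\le c\,\tau\lambda\,x(f_y). \tag{16}$$

*Step 5: part (ii).* Let $f_y^\dagger$ equal 1 on $H_y$ and $\alpha_y$ elsewhere. Changing one coordinate at a time, write $d(f)-d(f^\dagger)=g_0+g_1$ with $|g_y|\le|f_y-f_y^\dagger|$. We bound $g_y$ separately on and off $H$.

Give $g_y\mathbf 1_H$ the weight $\varepsilon+\mathbb E[(1-f_y)\mathbf 1_H]$. The function $1-f_y$ is nondecreasing in $S$. Members of weight at most $r$ therefore have the envelope $\mathbf 1_H\min\{1,r/P(H,S\ge s)\}$ at $S=s$, whose second moment is at most $2r$. By (15) and (7), the deviation of $g_y\mathbf 1_H$ is at most $\zeta(\varepsilon+2x(f_y))$.

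Off $H$, the function $g_y$ vanishes for a coin. For a bet, $|\tau\lambda g_y|\le\tau|e-1|$ and $\tau^2\le2p$ there. By Step 2, (15) applies to $\tau\lambda g_y\mathbf 1_{H^c}$ with weight $r(e)$. By (16), the deviation of $g_y\mathbf 1_{H^c}$ is at most $c\zeta x(f_y)$.

Using (8), every empirically 0-safe pair now satisfies

$$\big|(\hat{\mathbb E}-\mathbb E)\{d(f)-d(f^\dagger)\}\big|\le c\zeta(\mathcal E(f)+\varepsilon).$$

Apply this to $f$ and $f'$, use $1/k\le\zeta\varepsilon$, and take $\zeta$ small. □

### A.5 Proof of Theorem 3

On the event of Lemma 8 for the calibration sample, every 1-safe candidate pair $f'$ is kept, and

$$\mathcal E(h)\le(1+\gamma)\mathcal E(f')+\gamma\varepsilon. \tag{17}$$

Each part follows from a suitable choice of $f'$.

*Part (a).* Let $t_y=(1+10\gamma)(\varepsilon+\Delta_y)$, and take any pair $f$ that is feasible in (3). Since $\log\le\ell_{\rho_0}$, Lemma 7 gives a pair of coins and capped bets with excess at most $(1+\gamma)\mathcal E(f)$ and

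$$J_{6\kappa}(e_y)\ge(1-3\gamma)t_y>(1+\gamma)^3\varepsilon+(1+\gamma)\Delta_y .$$

This is (11) with margin $3\kappa$ and target $(1+\gamma)^3\varepsilon$. By Section A.2, the infimum of $\mathcal E$ over 3-safe plug-in pairs is at most $(1+\gamma)\Omega(t_0,t_1)$.

Apply Lemma 8 to the tuning sample. All these pairs are empirically 2-safe. The selected pair is therefore 1-safe and has excess at most $(1+\gamma)^2\Omega(t_0,t_1)+\gamma\varepsilon$.

Now condition on the tuning sample. The selected bets are ramps with $c=1$ for the tuned shapes, so (17) applies and proves (5).

*Part (b).* Repeat the first paragraph of part (a) with the linear loss in Section A.2. This yields 3-safe pairs $f'$ of coins and default ramps for which $x(f_0')+x(f_1')$ exceeds $(1+\gamma)\Omega(t_0,t_1)$ by arbitrarily little.

By (6), $x(f_y')\ge\mathbb E[(p_y/\tau_y-1)_+f_y']$. Since $p_0+p_1=1$, we have $\max_yp_y/\tau_y\ge1/(\tau_0+\tau_1)$ at every point. Hence

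$$x(f_0')+x(f_1')\ge\Big(\frac1{\tau_0+\tau_1}-1\Big)\mathbb E\min(f_0',f_1').$$

As $(f_0'+f_1'-1)_+\le\min(f_0',f_1')$, identity (8) gives $\mathcal E(f')\le\{x(f_0')+x(f_1')\}/(1-\tau_0-\tau_1)$. Apply (17).

*Part (c).* Represent a randomized threshold rule by indicators $f_y'=\mathbf 1\{S_y\le s_y\}$ with $P_yf_y'\le\bar\alpha_y$. With stake $(\alpha-\bar\alpha)/\{\alpha(1-\alpha)\}$, the bet takes the values $\bar\alpha/\alpha$ and $(1-\bar\alpha)/(1-\alpha)\le2$. Its growth is at least $\pi\,\mathrm{kl}(\bar\alpha\|\alpha)$.

If this is at least $(1+10\gamma)\varepsilon$, Lemma 7 gives a 1-safe step on the same $f_y'$. Then (17) proves the first bound. The second follows from line 3 of Algorithm 1 and from (14), applied to the functions $d(f)$ with $\sigma=F=1$. □

### A.6 Proof of Theorem 4 and Corollary 5

Fix $0<\rho\le1/2$ and $t>0$, and let $\theta=\rho/(1-\rho)$. Let $\mu$ be the law of $X$. Define $\mathcal Q$ as the set of laws $Q\gg P$ whose $X$-marginal is dominated by $\mu$ and that satisfy

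$$\mathbb E_P(dP/dQ)^\theta\le(1+\rho t)^{1+\theta}.$$

This set is convex, because $q\mapsto q^{-\theta}$ is convex. For any event $A$, Hölder's inequality gives

$$P^n(A)\le Q^n(A)^\rho\,\big\{\mathbb E_P(dP/dQ)^\theta\big\}^{n/(1+\theta)}. \tag{18}$$

For $Q\in\mathcal Q$ the last factor is at most $\exp(n\rho t)$. The inequality also holds when $A$ involves independent randomness.

*Step 1: an alternative for one function.* Fix a class and a function $f$ with $\bar f=\operatorname{ess\,sup}_\mu f>\alpha$. Modify $f$ on a null set so that $f\le\bar f$. Suppose no bet on $f$ has $\mathbb E[B\ell_\rho(e)]\ge t$. We find $Q\in\mathcal Q$ with $Q[B(f-\alpha)]>0$.

If $\mathbb E[B(f-\alpha)]>0$, take $Q=P$. Otherwise let $\lambda\in[0,1/(\bar f-\alpha)]$ maximize the continuous concave function $\mathbb E[e^{\rho B}]$, where $e=1+\lambda(\alpha-f)$ and $0^0=1$. Its maximum $Z$ is less than $1+\rho t$. Put

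$$w=Z^{-1}\,\mathbb E[B(\alpha-f)e^{\rho-1}].$$

The derivative at $\lambda$ is $\rho Zw$, using monotone convergence at the right endpoint. Optimality gives $w\ge0$, with $w=0$ unless $\lambda(\bar f-\alpha)=1$. In particular, $e>0$ almost surely on $\{B=1\}$.

The measure $Q^\circ$ with $P$-density $e^{(\rho-1)B}/Z$ has mass $1-\lambda w$, and $Q^\circ[B(f-\alpha)]=-w$. Let $\nu$ assign label $y$ to a draw from $\mu$ conditioned on $f>\bar f-\zeta$. For $0<\sigma<1$, set

$$Q=(1-\sigma)(Q^\circ+\lambda w\nu)+\sigma\nu .$$

This is a probability law, and

$$\mathbb E_P(dP/dQ)^\theta\le(1-\sigma)^{-\theta}Z^{1+\theta},\qquad Q[B(f-\alpha)]\ge\sigma(\bar f-\alpha-\zeta)-\lambda w\zeta .$$

Choose $\sigma$ small enough that $Q\in\mathcal Q$, and then $\zeta$ small enough that the last expression is positive.

*Step 2: two alternatives for all rules.* Let $u$ be the infimum of $U$ over pairs whose components are coins or carry a bet with $\mathbb E[B\ell_\rho(e)]\ge t$. For $u'<u$, the set $\mathcal K=\{f:U(f)\le u'\}$ is convex and weak-* compact in $L_\infty(\mu)^2$.

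Raising a component that is at most $\alpha_y$ to the coin does not increase $U$. So each $f\in\mathcal K$ has a component to which Step 1 applies. That is, one of the weak-* continuous affine functionals $f\mapsto Q[B_y(f_y-\alpha_y)]$, with $Q\in\mathcal Q$, is positive at $f$.

By compactness, finitely many of these functionals suffice. By the minimax theorem, a convex combination of them is positive on all of $\mathcal K$. Grouping its terms by class and using convexity of $\mathcal Q$, we obtain $Q^0,Q^1\in\mathcal Q$ such that every $f\in\mathcal K$ is invalid for $Q^0$ or for $Q^1$.

A certified procedure run on data from $Q^y$ is invalid for $Q^y$ with probability at most $\delta$. Applying (18) twice and letting $u'\uparrow u$ gives

$$P^n\big(U(h)<u\big)\le2\delta^\rho\exp(n\rho t). \tag{19}$$

*Part (a).* Take $\rho=\rho_0$ and $t=(1-\gamma)\varepsilon$. The right side of (19) is at most $4\exp(-\rho_0\gamma L)\le\beta$. Lemma 7 gives $\Omega((1-3\gamma)t)\le(1+\gamma)(u-u^\star)$, which proves the claim.

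*Part (b).* Take $\rho=1/2$ and $t=\varepsilon/20$. The right side of (19) is $2\sqrt\delta\,(4/\delta)^{1/40}<0.7$. The bets from Lemma 7 have $m\ge t/2$ and $v\le4M^2t$. Divide their stakes by $16M^2$. Since $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, the resulting growth is at least $t/(64M^2)$. Hence $\Omega(t/(64M^2))\le(1+\gamma)(u-u^\star)$. □

*Proof of Corollary 5.* With $\gamma$ as in the corollary, calibrate on $n'=\lceil(1+\gamma/2)n\rceil$ labels and tune on $\lfloor\gamma n/4\rfloor$. Apply Theorems 3(a) and 4(a) with accuracy $\gamma'=\gamma/20$. Their conditions hold for some $\beta\to0$, because $L/\log\log n\to\infty$. Eventually $(1+\gamma')(L/n'+\Delta_y)\le(1-\gamma')L/n$. Monotonicity of $\Omega$ and $(1+\gamma')/(1-\gamma')\le1+\gamma$ complete the proof. □

### A.7 Proof of Proposition 6

The law of $X$ is at most $2P_y$, so $\mathbb Ef_y\le2P_yf_y$. Equality holds for functions supported on $\{X_1\ne y\}$. Hence $V_y=2\alpha$ and $u^\star=1-4\alpha$.

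*Upper bound.* Let $q>1/4$ solve $\mathrm{kl}(1/4\|q)=2\varepsilon$, so that $q-1/4=(1+o(1))\sqrt{3\varepsilon/4}$. Take $f_y=(\alpha/q)\mathbf 1\{X_1\ne y\}$ with stake $(q-1/4)/\{\alpha(1-q)\}$. The bet takes the values $1/(4q)$ and $3/\{4(1-q)\}$, and its growth is $\varepsilon$. Thus

$$\Omega(\varepsilon)\le\alpha(4-1/q)\le16\alpha(q-1/4)=(8\sqrt3+o(1))\,\alpha\sqrt\varepsilon .$$

*Lower bound.* Fix $\rho\in(0,1/2]$, and let $\theta=\rho/(1-\rho)$ and $a=\alpha-2(1-\rho)\sqrt{\alpha(1-\alpha)\varepsilon}$. For class $y$, take a threshold error region $T$ with $P_y(T)=a$. Obtain $Q$ by rescaling $P_y$ on $T$ and on its complement so that $T$ has mass $\alpha$. A Taylor expansion gives

$$\mathbb E_P(dP/dQ)^\theta=1+(1+o(1))\,\theta(1+\theta)(1-\rho)^2\varepsilon .$$

Any threshold error region with $P_y$-mass above $a$ contains $T$ and is invalid for $Q$. By (18), the procedure returns such a region with probability at most $\delta^\rho\exp\{(1+o(1))\rho(1-\rho)L\}$, which tends to zero.

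With probability tending to one, both error rates are therefore at most $a$, and

$$\mathcal E(h)\ge4(\alpha-a)=8(1-\rho)\sqrt{\alpha(1-\alpha)\varepsilon}.$$

Since $\rho$ can be arbitrarily small, the claim follows. □
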